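\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\title{Exact Storage-Repair-Bandwidth Tradeoffs for $(n,5,d)$ Exact-Repair Regenerating Codes, and for All $(n,k,d)$ with Additive Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5em}
\begin{abstract}
This note determines the storage-repair-bandwidth region of $(n,5,d)$ exact-repair regenerating codes for every $n>d\ge5$, with no linearity assumption. The cascade codes of Elyasi and Mohajer attain it. Together with the known cases, this settles every system with at most seven nodes. For arbitrary $(n,k,d)$, we show that the cascade segment at the minimum-bandwidth end and the two segments at the minimum-storage end are optimal among all codes. We also show that the entire cascade tradeoff is optimal, for every $(n,k,d)$, among fixed-length codes whose helpers send linear functions of their contents, or more generally homomorphic images in abelian groups. The encoder and all decoders may be nonlinear. The proofs combine an ordered repair bound under conditioning with a deletion inequality for subgroups, and need no computer certificates.
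\end{abstract}

\section{Introduction}

In an $(n,k,d)$ regenerating code, any $k$ of the $n$ nodes recover a file, and any $d$ surviving nodes can rebuild a failed one. The cut-set bound gives the storage-repair-bandwidth tradeoff under functional repair \cite{dimakis}, but under exact repair the tradeoff is only partly known. Tian determined it by computer-aided proofs for $(4,3,3)$ and $(5,4,4)$ \cite{tian4,tian5}, and then for $(6,5,5)$ and $(7,6,6)$ \cite{tian67}. In each case layered codes \cite{layered} are optimal. He subsequently solved all cases with $d=k$ \cite{tiankd} using conditional copies \cite{zy}, which shows that determinant codes \cite{det} are optimal.

For $k<d$, Elyasi and Mohajer constructed cascade codes and conjectured that they are optimal \cite{cascade}. The codes of \cite{moulin} have the same parameters. General outer bounds were given in \cite{mt,sasidharan,duursma}, and those of \cite{sasidharan} settle $k=3$. Two recent papers are closest to this note. Mohajer \cite{mohajer4} proved the conjecture for $k=4$. Tian \cite{tianlin} proved it for all $(n,k,d)$ within the class of \emph{linear} codes, in which both the encoder and the helper functions are linear.

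This note goes beyond both results. Without any restriction on the code, we characterize the region for $k=5$ and every $d$, and we prove two further boundary segments for every $k$. In particular, we settle $(7,5,6)$, the only case with at most seven nodes not covered by the works above. For all $(n,k,d)$, we characterize the region assuming only that each helper applies a homomorphism to its own contents. The set of codewords is arbitrary. This class includes all linear codes and all codes, linear or not, whose helpers forward fixed subsets of their stored symbols. We do not prove the full conjecture: for $d>k\ge6$, our converse for the middle segments needs the assumption on the helpers.

The proof in \cite{tianlin} combines an ordered repair inequality and a deletion inequality for the ranks of block Vandermonde matrices. It takes linear combinations of repair equations, which a nonlinear code does not provide. We keep the form of those two inequalities, but prove them for a different quantity, defined by an optimal choice of conditioning. The ordered repair inequality then holds for every code, by the copy argument of \cite{tiankd} applied also to the additional helpers, as was done for $k=4$ in \cite{mohajer4}. The main new steps are a deletion inequality for this quantity when the helpers are additive, and the arguments that replace deletion when they are not.

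\section{Main Result}

Let $n>d\ge k\ge2$ and write $[m]=\{1,\ldots,m\}$. A uniform file $F$ has entropy $B>0$. Node $i$ stores a function $W_i$ of $F$, and any $k$ nodes determine $F$. When node $i$ fails, each of any $d$ other nodes $j$ sends a function $S_{j\to i}$ of $W_j$, and these messages determine $W_i$. The helper functions may depend on the helper set. The budgets are $H(W_i)\le\alpha$ and $H(S_{j\to i})\le\beta$. A set in place of an index denotes the corresponding tuple.

We say that the code has \emph{additive helpers} if each $W_j$ takes values in a finite abelian group $A_j$ with $\log|A_j|\le\alpha$, and each helper function is a homomorphism $\Phi$ on $A_j$ with $\log|\Phi(A_j)|\le\beta$. The budgets here bound alphabet sizes. Nothing is assumed about the encoder or the decoders.

Throughout, put
\[
 s=d-k+1,\qquad \epsilon=\alpha-s\beta,\qquad \Delta=k\alpha-B.
\]
We consider the inequalities
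\begin{gather}
 \Delta\ge0,\qquad \Delta\ge\epsilon,\label{eq:ends}\\
 \beta\ge\Lambda_r(\epsilon,\Delta):=\sum_{t=2}^{r+1}\frac{s^{t-2}}{\binom kt}
 \left[\binom r{t-1}k\epsilon-(t-1)\binom{r+1}t\Delta\right],
 \qquad 1\le r\le k-1.\label{eq:facets}
\end{gather}

\begin{theorem}\label{thm:all}
Every $(n,k,d)$ exact-repair code satisfies \eqref{eq:ends} and the inequalities \eqref{eq:facets} with $r\le2$ or $r=k-1$. If $k\le5$ or $d=k$, and in particular if $n\le7$, the closure of the achievable region is the nonnegative region given by \eqref{eq:ends} and \eqref{eq:facets}. Cascade codes with space sharing attain it.
\end{theorem}

\begin{theorem}\label{thm:add}
For every $n>d\ge k\ge2$, the closure of the region achievable by exact-repair codes with additive helpers is the nonnegative region given by \eqref{eq:ends} and \eqref{eq:facets}. Cascade codes with space sharing attain it.
\end{theorem}

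The cases $k\le4$ and $d=k$ of Theorem~\ref{thm:all} are known, and are included because the proof covers them. The bounds \eqref{eq:ends} and the case $r=1$ are cut-set bounds \cite{dimakis}. Counting $\Delta\ge\epsilon$ as segment $r=k$, the sloped segments in the two smallest new cases are
\begin{center}
\begin{tabular}{c|ll}
\toprule
$r$ & $(7,5,6)$ & $(8,5,7)$\\
\midrule
2 & $15\alpha+50\beta\ge7B$ & $20\alpha+85\beta\ge9B$\\
3 & $145\alpha+180\beta\ge46B$ & $135\alpha+230\beta\ge42B$\\
4 & $181\alpha+129\beta\ge49B$ & $528\alpha+547\beta\ge142B$\\
5 & $4\alpha+2\beta\ge B$ & $4\alpha+3\beta\ge B$\\
\bottomrule
\end{tabular}
\end{center}

For achievability we use \cite[Theorem 1]{cascade}. For $2\le\ell\le k+1$ and every $n>d$, the cascade code of mode $\ell-1$ is a linear code with parameters
\[
 \alpha_\ell=\sum_{j=0}^{\ell-1}\binom kj(s-1)^{\ell-1-j},\quad
 \beta_\ell=\sum_{j=1}^{\ell-1}\binom{k-1}{j-1}(s-1)^{\ell-1-j},\quad
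 B_\ell=k\alpha_\ell-\binom k\ell,
\]
where $0^0=1$. For $\ell=1$ the formulas give $(1,0,0)$, which represents unused storage. Pascal's identity gives $\epsilon_\ell=\binom{k-1}{\ell-1}$, and $\Delta_\ell=\binom k\ell$, so $k\epsilon_\ell=\ell\Delta_\ell$.

At the points $\ell=r$ and $\ell=r+1$, the bracket in \eqref{eq:facets} therefore equals $\binom\ell t\binom k\ell$. Also, $\beta_\ell$ is the coefficient of $x^{\ell-2}$ in
\[
 \frac{(1+x)^{k-1}}{1-(s-1)x}=\sum_{t\ge2}(sx)^{t-2}(1+x)^{k-t}.
\]
Hence
\begin{equation}
 \Lambda_r(\epsilon_\ell,\Delta_\ell)=\sum_{t=2}^{\ell}s^{t-2}\binom{k-t}{\ell-t}=\beta_\ell,
 \qquad \ell\in\{r,r+1\}.\label{eq:tight}
\end{equation}
Likewise, $\Delta\ge\epsilon$ is tight at $\ell=k$ and $\ell=k+1$.

The ratio $\beta_\ell/\alpha_\ell$ starts at $0$ and ends at $1/s$. Thus any $(\alpha,\beta)$ with $0\le\beta\le\alpha/s$ is a nonnegative combination of two consecutive pairs $(\alpha_\ell,\beta_\ell)$. The inequality that is tight at both bounds $B$ by the same combination of their file sizes, which space sharing attains in the closure. If $\beta>\alpha/s$, the point $\ell=k+1$ attains $B=k\alpha$. It remains only to prove \eqref{eq:facets} in the stated cases.

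\section{Helper Profiles and Ordered Repair via Conditioning}

Keep only $d+1$ nodes, so that each failed node has one helper set. As in \cite{tian4}, encode $(d+1)!$ independent files, one with each relabeling of the code. This scales $\alpha,\beta,B$ equally and preserves additivity of the helpers. In the product code, relabeling the nodes only permutes the factors. We may therefore assume that every quantity defined below is invariant under relabeling.

\subsection{Admissible Profiles}

An \emph{observation} of node $b$ is the output $Z$ of a finite channel with input $W_b$. We weigh the information that it reveals against the entropy that it leaves in the messages. An array $G_u(j)$, indexed by integers $u\ge0$ and $0\le j\le k$, is an \emph{admissible profile} if the following hold for every node $b$ and every set $I$ of $j$ other nodes.
\begin{enumerate}[label=(P\arabic*)]
\item $G_0(j)=0$ and $G_u(j)\le j\beta$. Moreover, $G_u(j)=jG_1(1)$ when $j\le u$.
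\item Some observation $Z$ of node $b$ satisfies
\[
 \sum_{i\in I}H(S_{b\to i}\mid Z)+uI(W_b;Z)\le G_u(j).
\]
\item Every finite random variable $V$ jointly distributed with $W_b$ satisfies
\[
 \sum_{i\in I}H(S_{b\to i}\mid V)+u\bigl(\alpha-H(W_b\mid V)\bigr)\ge G_u(j).
\]
\end{enumerate}
Sections~\ref{sec:arb} and~\ref{sec:add} each supply such a profile. For $1\le m\le k$, define
\[
 \Gamma_u(j)=j\beta-G_u(j)\ge0,\qquad
 \Sigma_u(m)=\sum_{j<m}\Gamma_u(j),\qquad
 R_u(m)=m\epsilon-u\Delta+s\Gamma_u(m).
\]
To interpret $\Gamma_u(j)$, think of a helper that forwards independent symbols. A symbol sent to $a$ of the $j$ destinations contributes $(a-u)^+$.

\subsection{Ordered Repair}

Fix $1\le m\le k$. Put $C=\{m+1,\ldots,k\}$ and $Q=\{k+1,\ldots,d+1\}$, so $|Q|=s$. Give each node $j\in[m]\cup Q$ an observation $Z_j$, drawn independently given $F$, and let $Z$ be their tuple. Define
\[
 V_b=(Z,W_C,W_{[b-1]}),\qquad z=\sum_jI(W_j;Z_j),\qquad
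 T=\sum_{i=1}^m\sum_{j\in J_i}H(S_{j\to i}\mid Z,W_C),
\]
where $J_i=\{i+1,\ldots,m\}\cup Q$. The next lemma adapts the estimates of \cite{duursma,tiankd}.

\begin{lemma}\label{lem:order}
With this notation,
\begin{gather}
 \sum_{b=1}^mH(W_b\mid V_b)\ge m\alpha-\Delta-z,\label{eq:left}\\
 \sum_{b=1}^mH(W_b\mid V_b)+\sum_{i<b\le m}H(S_{b\to i}\mid V_b)\le T.\label{eq:spent}
\end{gather}
\end{lemma}
\begin{proof}
Conditional independence gives $I(F;Z)\le z$. The left side of \eqref{eq:left} equals $H(F\mid Z,W_C)$, which is at least $B-z-(k-m)\alpha=m\alpha-\Delta-z$.

The pair $(V_i,S_{J_i\to i})$ determines $W_i$. For $b>i$, the variable $V_b$ determines $V_i$, $W_i$, and all $S_{a\to i}$ with $i<a<b$. The chain rule thus gives
\[
 H(S_{J_i\to i}\mid V_i)\ge H(W_i\mid V_i)+\sum_{b=i+1}^mH(S_{b\to i}\mid V_b).
\]
Sum over $i$ and use subadditivity on the left to obtain \eqref{eq:spent}.
\end{proof}

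\begin{proposition}\label{prop:order}
Every admissible profile satisfies
\begin{equation}
 \Sigma_{u-1}(m)\ge R_u(m)+\Sigma_u(m),\qquad u\ge1,\quad1\le m\le k.\label{eq:or}
\end{equation}
\end{proposition}
\begin{proof}
Choose the observations by (P2) at order $u$, with destinations $[b-1]$ for $b\in[m]$ and destinations $[m]$ for the nodes in $Q$. Then
\[
 T+uz\le\sum_{j<m}G_u(j)+sG_u(m).
\]
Apply (P3) at order $u-1$ to each node $b\in[m]$, with destinations $[b-1]$ and $V=V_b$. By \eqref{eq:spent} and then \eqref{eq:left},
\[
 \sum_{j<m}G_{u-1}(j)\le T+(u-1)m\alpha-u\sum_bH(W_b\mid V_b)\le T+uz+u\Delta-m\alpha.
\]
Combining the two displays and substituting $G_u(j)=j\beta-\Gamma_u(j)$ gives \eqref{eq:or}.
\end{proof}

\subsection{Induction Steps}

The term $R_u(m)$ involves a single value $\Gamma_u(m)$, whereas \eqref{eq:or} bounds only sums of such values. To continue the induction we need the statement
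\[
 \mathsf Q(m,u):\qquad m\Gamma_{u-1}(m-1)\ge(u+1)R_u(m)+2\Sigma_u(m),\qquad 2\le u<m\le k.
\]
One source for it is the deletion inequality
\[
 \mathsf D(j,u):\qquad j\Gamma_u(j-1)\le(j-u-1)\Gamma_u(j)+u\Gamma_{u+1}(j).
\]
Indeed, summing $\mathsf D(j,u-1)$ over $1\le j<m$ gives
\begin{equation}
 m\Gamma_{u-1}(m-1)\ge(u+1)\Sigma_{u-1}(m)-(u-1)\Sigma_u(m),\label{eq:sumdel}
\end{equation}
and then \eqref{eq:or} gives $\mathsf Q(m,u)$. By (P1), $\mathsf D(j,u)$ always holds with equality when $j\le u+1$.

\begin{proposition}\label{prop:induct}
Let $1\le r\le k-1$, and suppose the code has an admissible profile. If $s=1$, or if the profile satisfies $\mathsf Q(k-r+u,u)$ for $2\le u\le r$, then $\beta\ge\Lambda_r(\epsilon,\Delta)$.
\end{proposition}
\begin{proof}
For $0\le u\le r$, put
\[
 m_u=k-r+u,\qquad \xi_u=\Gamma_u(m_u),\qquad
 \sigma_u=\sum_{j\le m_u}\Gamma_u(j),\qquad \lambda_u=m_u\epsilon-u\Delta.
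\]
Then \eqref{eq:or} and $\mathsf Q(m_u,u)$ read
\begin{align}
 \sigma_{u-1}&\ge\lambda_u+(s-1)\xi_u+\sigma_u,&&1\le u\le r,\label{eq:rec1}\\
 m_u\xi_{u-1}&\ge(u+1)\lambda_u+\bigl((u+1)s-2\bigr)\xi_u+2\sigma_u,&&2\le u\le r.\label{eq:rec2}
\end{align}
The coefficients of $\xi_u$ and $\sigma_u$ are nonnegative. Start from $\sigma_0=\binom{k-r+1}2\beta$, substitute these bounds for $u=1,\ldots,r$ in turn, and finally discard $\xi_r,\sigma_r\ge0$. When $s=1$, \eqref{eq:rec2} is never needed. The result is $\beta\ge\Lambda(\epsilon,\Delta)$ for a linear form $\Lambda$ depending only on $k,s,r$.

To identify $\Lambda$, we give numerical arrays for which every step is an equality. Fix $\ell\in\{r,r+1\}$ and take $(\beta,\epsilon,\Delta)=(\beta_\ell,\epsilon_\ell,\Delta_\ell)$. For $Y\subseteq[k]$, let $\omega(Y)=(s-1)^{\ell-1-|Y|}$ if $|Y|<\ell$, and let $\omega(Y)=0$ otherwise. Set
\[
 \Gamma_u(j)=\sum_Y\omega(Y)\bigl(|Y\cap[j]|-u\bigr)^+.
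\]
Then $\Gamma_0(j)=j\beta_\ell$ and $\Gamma_r(j)=0$. Every $\mathsf D(j,u)$ is an equality, by the symmetry of $\omega$ and the identity
\[
 a(a-1-u)^++(j-a)(a-u)^+=(j-u-1)(a-u)^++u(a-u-1)^+
\]
for integers $a$.

The difference $\Gamma_{u-1}(j)-\Gamma_u(j)$ is the total weight of the sets with $|Y\cap[j]|\ge u$. Pair each such set $Y$ containing $j+1$ with $Y\setminus\{j+1\}$. The pair has weight $s\omega(Y)+\mathbf1\{|Y|=\ell\}$. Summing over $j<m$ gives
\[
 \Sigma_{u-1}(m)-\Sigma_u(m)=s\Gamma_u(m)+\sum_{|Y|=\ell}\bigl(|Y\cap[m]|-u\bigr)^+.
\]
For $m=m_u$, every $\ell$-set meets $[m]$ in at least $u$ points, so the last sum is $m_u\epsilon_\ell-u\Delta_\ell$. Thus \eqref{eq:rec1} is an equality, and by \eqref{eq:sumdel} so is \eqref{eq:rec2}.

It follows that $\Lambda(\epsilon_\ell,\Delta_\ell)=\beta_\ell$ for $\ell=r,r+1$. The two vectors $(\epsilon_\ell,\Delta_\ell)$ are linearly independent, so $\Lambda=\Lambda_r$ by \eqref{eq:tight}.
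\end{proof}

\section{Arbitrary Helpers}\label{sec:arb}

We prove Theorem~\ref{thm:all} using the profile
\[
 G_u(j)=\min_Z\Bigl\{\sum_{i\in I}H(S_{b\to i}\mid Z)+uI(W_b;Z)\Bigr\},\qquad |I|=j.
\]
The minimum is over observations of node $b$, and is attained by the usual cardinality bound. Properties (P2) and (P3) follow from the definition and $H(W_b)\le\alpha$. For (P1), take $Z=W_b$ or $Z$ constant, and use $I(W_b;Z)\ge I(S_{b\to i};Z)$ when $j\le u$. Also $G_1(j)=H(S_{b\to I})$: the objective is at least $H(S_{b\to I}\mid Z)+I(S_{b\to I};Z)$, with equality at $Z=S_{b\to I}$.

\subsection{The Segments Near the Two Ends}

Proposition~\ref{prop:induct} immediately covers $s=1$ and $r=1$. It also covers $r=k-1$, since $\mathsf Q(u+1,u)$ needs $\mathsf D(j,u-1)$ only for $j\le u$. The case $r=2$ follows from the next lemma. Its proof uses both triangles of the repair matrix, in the spirit of \cite{mt}.

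\begin{lemma}\label{lem:two}
For every code, this profile satisfies $\mathsf Q(m,2)$ for $3\le m\le k$.
\end{lemma}
\begin{proof}
Choose $Z_j$ for $j\in Q$ by (P2) at order $2$ with destinations $[m]$, and put $z_Q=\sum_{j\in Q}I(W_j;Z_j)$. For $b\in[m]$, let
\[
 O_b^-=S_{b\to[b-1]},\qquad O_b^+=S_{b\to[m]\setminus[b]},\qquad
 U_b=(Z_Q,W_C,S_{[m]\setminus\{b\}\to b}).
\]
Exact repair gives
\begin{equation}
 \sum_bH(W_b\mid U_b)\le\sum_{j\in Q}\sum_bH(S_{j\to b}\mid Z_j)\le sG_2(m)-2z_Q.\label{eq:U}
\end{equation}
Apply \eqref{eq:left} with $Z_b=O_b^-$ for $b\in[m]$. Now $V_b$ determines $(U_b,O_b^-)$, so
\begin{equation}
 \sum_bH(W_b\mid U_b,O_b^-)\ge m\alpha-\Delta-z_Q-\sum_{j<m}G_1(j).\label{eq:triangle}
\end{equation}
Reversing the order of $[m]$ gives the same bound for $O_b^+$. Since $O_b^-$ and $O_b^+$ are functions of $W_b$,
\begin{align*}
 H(W_b\mid U_b,O_b^-)+H(W_b\mid U_b,O_b^+)
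 &\le H(W_b\mid U_b)+H(W_b\mid U_b,O_b^-,O_b^+)\\
 &\le H(W_b\mid U_b)+\alpha-G_1(m-1).
\end{align*}
Sum over $b$ and use \eqref{eq:U} and both versions of \eqref{eq:triangle}. This gives
\[
 mG_1(m-1)\le2\sum_{j<m}G_1(j)+sG_2(m)+2\Delta-m\alpha,
\]
that is, $m\Gamma_1(m-1)\ge2\Sigma_1(m)+R_2(m)$. Now apply \eqref{eq:or} with $u=2$.
\end{proof}

\subsection{The Remaining Segment for \texorpdfstring{$k=5$}{k=5}}

For Theorem~\ref{thm:all}, only $k=5$, $r=3$, $s\ge2$ is left. With $\gamma=5\epsilon-3\Delta$, we must show that the deficit
\[
 \mathcal E=\beta-\Lambda_3(\epsilon,\Delta)=\beta-\frac{15\epsilon-6\Delta}{10}-s\,\frac{15\epsilon-8\Delta}{10}-s^2\frac\gamma5
\]
is nonnegative. We derive two lower bounds on $\mathcal E$ in which one conditional entropy appears with opposite signs.

Let $e_j=\alpha-H(W_j\mid W_{[j-1]})\ge0$, so $e_1+\cdots+e_5=\Delta$. Define
\[
 \delta=e_3-\frac{4\Delta-5\epsilon}{10},\qquad
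 \eta=e_1+e_2+e_5-\epsilon,\qquad
 \theta=I(W_4;W_{[3]}\mid S_{[3]\to4}).
\]
Then
\begin{equation}
 e_4=\Delta-\epsilon-\eta-e_3,\qquad e_5\le\epsilon+\eta,\qquad
 H(W_4\mid S_{[3]\to4})=\alpha-e_4+\theta.\label{eq:e}
\end{equation}

\paragraph{A relation between $\theta$ and $\eta$.}
Put $\kappa=\beta-H(S_{5\to4}\mid W_{[3]})\ge0$. Repair of node 5 and symmetry give
\[
 \alpha-e_5\le\sum_{j\in Q}H(S_{j\to5}\mid W_{[3]})=s(\beta-\kappa),
\]
so $0\le s\kappa\le\eta$. Repair of node 4 gives $H(W_4\mid S_{[3]\to4},S_{5\to4})\le s\beta$. Therefore
\begin{align}
 \theta&\le I(S_{5\to4};W_{[3]}\mid S_{[3]\to4})+I(W_4;W_{[3]}\mid S_{[3]\to4},S_{5\to4})\notag\\
 &\le\kappa+s\beta-(\alpha-e_5)\le\Bigl(1+\frac1s\Bigr)\eta.\label{eq:theta}
\end{align}

\paragraph{Two values of the profile.}
By \eqref{eq:e},
\begin{align*}
 \beta-H(S_{3\to4}\mid W_1,W_2,W_4)&\ge I(S_{3\to4};W_4\mid W_1,W_2)\ge e_4-e_3-\theta,\\
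 \beta-H(S_{5\to4}\mid W_{[4]})&\ge I(S_{5\to4};W_4\mid S_{[3]\to4})\ge\epsilon-e_4+\theta.
\end{align*}
Apply (P3) at order 2 to node 3 with $I=\{1,2,4\}$, and to node 5 with $I=[4]$, taking $V=W_I$ in both cases. Symmetry and \eqref{eq:e} give
\begin{align}
 \Gamma_2(3)&\ge3(e_4-e_3-\theta)-2e_4=\frac\gamma5-4\delta-\eta-3\theta,\label{eq:g3}\\
 \Gamma_2(4)&\ge4(\epsilon-e_4+\theta)-2e_5\ge\frac{4\gamma}5+4\delta+2\eta+4\theta.\label{eq:g4}
\end{align}

\paragraph{The first bound.}
Use \eqref{eq:rec1} for $u=1,2$, and \eqref{eq:rec2} for $u=2$, which holds by Lemma~\ref{lem:two}. Since $\xi_2=\Gamma_2(4)$ and $\sigma_2\ge\Gamma_2(3)+\Gamma_2(4)$, we obtain
\[
 3\beta\ge3\epsilon-\Delta+\frac{3s+1}4\bigl(4\epsilon-2\Delta+s\Gamma_2(4)\bigr)+\frac{s+1}2\Gamma_2(3).
\]
Substituting \eqref{eq:g3} and \eqref{eq:g4} gives
\begin{equation}
 6\mathcal E\ge2(s-1)(3s+2)\delta+(3s^2-1)\eta+(6s^2-s-3)\theta.\label{eq:first}
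\end{equation}

\paragraph{The second bound.}
Here we shorten the code at two nodes. Apply Lemma~\ref{lem:order} with $m=3$ and $C=\{4,5\}$. Take $Z_1,Z_2,Z_3$ constant, and choose $Z_j$ for $j\in Q$ by (P2) at order 2 with destinations $[3]$. Then
\[
 T+2z\le2\beta+H(S_{2\to1}\mid W_C)+sG_2(3).
\]
Put $h=H(S_{3\to1},S_{3\to2}\mid W_C)$. For each $b\le3$, since $V_b$ contains $W_C$,
\[
 H(W_b\mid V_b)\le H(S_{b\to[b-1]}\mid V_b)+(\alpha-e_3)-H(S_{b\to[b-1]}\mid W_C).
\]
Summing over $b$ and adding \eqref{eq:spent} yields
\[
 2\sum_bH(W_b\mid V_b)\le T+3(\alpha-e_3)-H(S_{2\to1}\mid W_C)-h.
\]
By \eqref{eq:left} and the bound on $T+2z$, this implies
\begin{equation}
 2\beta-h\ge3\epsilon-2\Delta+3e_3+s\Gamma_2(3).\label{eq:h}
\end{equation}

The variables $W_3,W_4,W_5$, $S_{2\to1}$, and $S_{Q\to[2]}$ repair node 1 and then node 2, so they determine the file. Symmetry gives $B\le(3\alpha-e_3)+\beta+sh$, or equivalently
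\[
 \beta\ge2\epsilon-\Delta+e_3+s(2\beta-h).
\]
Substituting \eqref{eq:h} and then \eqref{eq:g3}, we get
\begin{equation}
 \mathcal E\ge(3s+1)\delta+s^2\Bigl(\Gamma_2(3)-\frac\gamma5\Bigr)
 \ge-(s-1)(4s+1)\delta-s^2\eta-3s^2\theta.\label{eq:second}
\end{equation}

\paragraph{Combining the bounds.}
Add $4s+1$ times \eqref{eq:first} to $2(3s+2)$ times \eqref{eq:second}, and divide by $3s+1$. The terms in $\delta$ cancel, leaving
\[
 10\mathcal E\ge(2s^2-s-1)\eta+(2s^2-4s-3)\theta.
\]
For $s\ge3$ both coefficients are positive, and $\eta,\theta\ge0$. For $s=2$ the right side is $5\eta-3\theta$, which is at least $\eta/2$ by \eqref{eq:theta}. Thus $\mathcal E\ge0$, and Theorem~\ref{thm:all} is proved.

\section{Additive Helpers}\label{sec:add}

\subsection{The Subgroup Profile}

Write $\|P\|=\log|P|$ for a finite group $P$. Let $A$ be the group of a node and $\Phi_i$ its helper function for destination $i$. In this section we use
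\begin{equation}
 G_u(j)=\min_{P\le A}\Bigl\{\sum_{i\in I}\|\Phi_iP\|+u\bigl(\|A\|-\|P\|\bigr)\Bigr\},\qquad|I|=j.\label{eq:subprofile}
\end{equation}
For (P1), take $P=0$ or $P=A$, and use $\|\Phi_iP\|+\|A\|-\|P\|\ge\|\Phi_iA\|$ when $j\le u$. For (P2), let $Z$ be the coset of a minimizing subgroup that contains the node's content.

Property (P3) follows from $\|A\|\le\alpha$ and the next lemma, applied to the conditional law of the content given each value of $V$. The lemma is an entropic form of the Brascamp--Lieb inequality for finite abelian groups \cite{christ}. We include a proof by the doubling method (see \cite{gn}).

\begin{lemma}
Over random variables $X$ with values in $A$, the function $J(X)=\sum_{i\in I}H(\Phi_iX)-uH(X)$ is minimized by the uniform law on a subgroup.
\end{lemma}
\begin{proof}
Choose a minimizer $X$ of largest entropy. Let $X'$ be an independent copy and $Y=X+X'$. We have
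\[
 H(Y)+H(X\mid Y)=2H(X),\qquad H(\Phi_iY)+H(\Phi_iX\mid Y)\le2H(\Phi_iX).
\]
Hence $J(Y)+\mathbb E_yJ(X\mid Y=y)\le2J(X)$, so $Y$ is also a minimizer. It follows that $H(Y)\le H(X)=H(Y\mid X')$, so $Y$ is independent of $X'$. The law of $X$ is therefore invariant under translation by the difference of any two points of its support. Thus $X$ is uniform on a coset, and translation does not change $J$.
\end{proof}

By \eqref{eq:sumdel} and Proposition~\ref{prop:induct}, Theorem~\ref{thm:add} will follow once we prove $\mathsf D(m,u)$ for this profile, for all integers $1\le u<m\le k$. This is a statement about the homomorphisms at one node. Fix $m$ and $u$ for the rest of the section.

\subsection{Balanced Configurations}

A \emph{configuration} is a finite abelian group $X$ with subgroups $N_1,\ldots,N_m$ and $P_1,\ldots,P_m$. The $N_i$ play the role of the kernels of the helper functions. Put
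\[
 g_i(P)=\|P\|-\|P\cap N_i\|,\qquad D=\|X\|,\qquad E=\sum_ig_i(X),
\]
\[
 \chi=\sum_{b=1}^m\Bigl(u\|P_b\|-\sum_{i\ne b}g_i(P_b)\Bigr).
\]
The configuration is \emph{balanced with slope $v$} if
\begin{equation}
 \sum_b\|P_b\cap L\|\le v\|L\|\quad\text{for every subgroup }L\le X,\label{eq:sub}
\end{equation}
with equality for $L=X$. Subtracting from that equality gives
\begin{equation}
 \sum_b\bigl(\|P_b\|-\|P_b\cap L\|\bigr)\ge v\bigl(D-\|L\|\bigr).\label{eq:quot}
\end{equation}

\begin{lemma}\label{lem:balanced}
If $X$ is a vector space over a prime field and the configuration is balanced with slope $v\ge0$, then
\[
 \chi\le\min(v,u)\bigl((u+1)D-E\bigr)+(v-u-1)^+(uD-E).
\]
\end{lemma}
\begin{proof}
Taking $L=N_i$ in \eqref{eq:quot} gives $\sum_bg_i(P_b)\ge vg_i(X)$. Hence
\[
 \chi\le uvD-vE+\sum_bg_b(P_b)\le uvD-vE+\min(vD,E).
\]
This proves the claim when $v\le u$ or $v\ge u+1$. Assume now that $u\le v\le u+1$. We must show that $\chi\le u((u+1)D-E)$.

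Extend scalars to a finite field $\mathbb K$ with distinct elements $\zeta_1,\ldots,\zeta_m$. As a configuration of groups, the result is a direct sum of copies of the original one, so $\chi,D,E$ scale equally. It is still balanced with slope $v$. Indeed, for a subgroup of a direct sum of two balanced configurations of slope $v$, apply \eqref{eq:sub} to its intersection with the first summand and to its projection on the second, and add. From now on we measure sizes by dimension over $\mathbb K$.

For a subspace $P\le X$, a set $I\subseteq[m]$, and $t\ge0$, define the space of polynomials
\[
 \mathcal V_t(P,I)=\{f\in P[x]:\deg f<t,\ f(\zeta_i)\in N_i\text{ for }i\in I\}.
\]
Let $L_t(P,I)\le P$ consist of the coefficients of $x^t$ in the members of $\mathcal V_{t+1}(P,I)$. These subspaces increase with $t$, and
\[
 \dim\mathcal V_t(P,I)=\sum_{t'<t}\dim L_{t'}(P,I).
\]
For $t\ge m$, interpolation shows that this dimension is $t\dim P-\sum_{i\in I}g_i(P)$. Consequently, for every integer $w\ge0$,
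\begin{equation}
 w\dim P-\sum_{i\in I}g_i(P)=\dim\mathcal V_w(P,I)-\sum_{t\ge w}\bigl(\dim P-\dim L_t(P,I)\bigr),\label{eq:euler}
\end{equation}
where the sum has finitely many nonzero terms. Abbreviate $\mathcal V_t=\mathcal V_t(X,[m])$, $L_t=L_t(X,[m])$, $\mu_t=\dim\mathcal V_t$, and $I_b=[m]\setminus\{b\}$. We need three estimates.

First, multiplication by $x-\zeta_b$ shows that $L_t(P_b,I_b)\subseteq P_b\cap L_{t+1}$. By \eqref{eq:quot} and $v\ge u$,
\begin{equation}
 \sum_b\sum_{t\ge u}\bigl(\dim P_b-\dim L_t(P_b,I_b)\bigr)\ge u\sum_{t\ge u+1}(D-\dim L_t).\label{eq:est1}
\end{equation}

Second, $L_t(P_b,[m])\subseteq P_b\cap L_t$. Summing \eqref{eq:sub} over $t<u$ and using $v\le u+1$ gives
\begin{equation}
 \sum_b\dim\mathcal V_u(P_b,[m])\le(u+1)\mu_u.\label{eq:est2}
\end{equation}

Third, $\mathcal V_u(P_b,I_b)/\mathcal V_u(P_b,[m])$ embeds in $\mathcal V_u(X,I_b)/\mathcal V_u$, and
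\begin{equation}
 \sum_b\dim\bigl(\mathcal V_u(X,I_b)/\mathcal V_u\bigr)\le u\mu_{u+1}-(u+1)\mu_u.\label{eq:est3}
\end{equation}
This is the dual form of \cite[Lemma 3]{tianlin}, and we give a direct proof. Let $\rho=\dim L_u$. Choose $f_1,\ldots,f_\rho\in\mathcal V_{u+1}$ so that, for each $t\le u$, the leading coefficients of those of degree at most $t$ form a basis of $L_t$. The $D\times\rho$ matrix $M(x)$ with these columns has a nonzero $\rho\times\rho$ minor of degree
\[
 \sum_j\deg f_j=\sum_{t<u}(\rho-\dim L_t)=u\mu_{u+1}-(u+1)\mu_u.
\]
By successive cancellation of leading terms, every member of $\mathcal V_{u+1}$ equals $M(x)c(x)$ for a unique polynomial vector $c$.

For $f\in\mathcal V_u(X,I_b)$, write $(x-\zeta_b)f=M(x)c(x)$. Then $c(\zeta_b)\in\ker M(\zeta_b)$. If $c(\zeta_b)=0$, then $f$ is itself a polynomial combination of the $f_j$, so $f\in\mathcal V_u$. The $b$th term of \eqref{eq:est3} is therefore at most $\dim\ker M(\zeta_b)$, which is at most the order of vanishing of the minor at $\zeta_b$. Counting zeros proves \eqref{eq:est3}.

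Finally, sum \eqref{eq:euler} for $(P,I,w)=(P_b,I_b,u)$ over $b$, and apply \eqref{eq:est1}--\eqref{eq:est3}. This gives
\[
 \chi\le u\Bigl(\mu_{u+1}-\sum_{t\ge u+1}(D-\dim L_t)\Bigr)=u\bigl((u+1)D-E\bigr),
\]
where the equality is \eqref{eq:euler} for $(X,[m],u+1)$.
\end{proof}

\subsection{The Deletion Inequality}

\begin{proposition}\label{prop:del}
Let $\Phi_1,\ldots,\Phi_m$ be homomorphisms on a finite abelian group $A$, and put
\[
 \psi_w(I)=\max_{P\le A}\Bigl\{w\|P\|-\sum_{i\in I}\|\Phi_iP\|\Bigr\}\ge0.
\]
For integers $1\le u<m$,
\[
 \sum_{b=1}^m\psi_u([m]\setminus\{b\})\le u\,\psi_{u+1}([m])+(m-u-1)\,\psi_u([m]).
\]
\end{proposition}
\begin{proof}
Let $N_i=\ker\Phi_i$, and let $P_b$ attain $\psi_u([m]\setminus\{b\})$. The left side is the value $\chi$ of this configuration on $A$. We split it into balanced pieces by a filtration of Harder--Narasimhan type \cite{hn}.

Put $\pi(L)=\sum_b\|P_b\cap L\|$ and $X_0=0$. As long as $X_{j-1}\ne A$, choose a subgroup $X_j\supsetneq X_{j-1}$ that maximizes
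\[
 v_j=\frac{\pi(X_j)-\pi(X_{j-1})}{\|X_j\|-\|X_{j-1}\|}
\]
and is minimal among the maximizers. Then $m\ge v_1\ge v_2\ge\cdots\ge0$, since $v_{j+1}>v_j$ would make $X_{j+1}$ a better choice than $X_j$.

Give $\bar X=X_j/X_{j-1}$ the subgroups $\bar P_b$ and $\bar N_i$ that are the images of $P_b\cap X_j$ and $N_i\cap X_j$. For $X_{j-1}\le L\le X_j$ with image $\bar L$, we have $\sum_b\|\bar P_b\cap\bar L\|=\pi(L)-\pi(X_{j-1})$. This configuration is thus balanced with slope $v_j$, and \eqref{eq:sub} is strict for its proper nonzero subgroups.

We claim that $\bar X$ is a vector space over a prime field. Let $p$ be a prime dividing $|\bar X|$, and let $K\ne0$ and $K'$ be the kernel and image of multiplication by $p$. Then
\[
 \|K\|+\|K'\|=\|\bar X\|,\qquad
 \|\bar P_b\|\le\|\bar P_b\cap K\|+\|\bar P_b\cap K'\|.
\]
Summing over $b$ forces equality in \eqref{eq:sub} for $K$. Hence $K=\bar X$, as claimed.

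Let $\chi_j,D_j,E_j$ be the quantities of the $j$th piece. The sizes $\|P_b\|$ and $\|N_i\|$ are the sums of the corresponding sizes over the pieces, while $\|P_b\cap N_i\|$ is at most the sum of the $\|\bar P_b\cap\bar N_i\|$. Thus $\chi\le\sum_j\chi_j$, and Lemma~\ref{lem:balanced} gives
\[
 \chi\le\sum_j\min(v_j,u)\bigl((u+1)D_j-E_j\bigr)+\sum_j(v_j-u-1)^+(uD_j-E_j).
\]
For $w\in\{u,u+1\}$, the partial sums satisfy
\[
 \sum_{j'\le j}(wD_{j'}-E_{j'})=w\|X_j\|-\sum_i\|\Phi_iX_j\|\le\psi_w([m]).
\]
The weights $\min(v_j,u)$ and $(v_j-u-1)^+$ are nonnegative and nonincreasing in $j$, and are at most $u$ and $m-u-1$, respectively. Summation by parts completes the proof.
\end{proof}

For the profile \eqref{eq:subprofile}, we have $\psi_w(I)=w\|A\|-|I|\beta+\Gamma_w(|I|)$. The terms in $\|A\|$ and $\beta$ cancel in Proposition~\ref{prop:del}, leaving $\mathsf D(m,u)$. Hence every statement $\mathsf Q(m,u)$ holds, and Proposition~\ref{prop:induct} gives \eqref{eq:facets} for all $r$. This proves Theorem~\ref{thm:add}.

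\section{Conclusion}

Cascade codes with space sharing are optimal among all exact-repair codes when $k\le5$, and among codes with additive helpers for every $(n,k,d)$. A nonlinear encoder alone therefore cannot improve the tradeoff. Any better code must have $d>k\ge6$, must use helper functions that are not additive, and must violate one of the segments $3\le r\le k-2$. This note does not exclude such codes. By Proposition~\ref{prop:induct}, it would suffice to prove $\mathsf Q(m,u)$ for arbitrary helpers when $u\ge3$ and $m\ge u+2$. The argument for $k=5$ shows that this statement can sometimes be avoided by shortening.

\section*{Disclosure of AI Usage}

This note and its proofs were produced by an AI system. No step relies on a computer calculation, and the proofs have not been machine-checked.

\end{document}
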